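# On the Stabilization of Sparse Inverse Scale Space Methods by Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the singular basis the sparse inverse scale space method is a hard shrinkage, hence discontinuous in the data, but suitable data-dependent weights turn it into the truncated singular value decomposition. We ask in which bases the weights can stabilize the method, and which methods arise in this way. The operator is compact and injective, and the weights may be arbitrary functions of generic data.

For a single stopping time, the continuous methods that arise are exactly the sign-constrained least-squares methods on a fixed finite set of coefficients, whatever the basis. A method that converges for exact data and is continuous at all large stopping times arises if and only if all but finitely many basis elements are singular vectors. With continuity at all times, it must be a truncated singular expansion, with truncation times that may depend on the signs of the data.

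Finally we describe two ways around this obstruction. Under a nonnegativity constraint, all truncation schedules can be realized if and only if all finite Gram matrices are inverse M-matrices. Without a constraint, the least-squares projection method can be realized in every basis outside a set of data of small probability and a set of times of small logarithmic measure.

## 1. Introduction

Inverse scale space methods [7] compute sparse reconstructions without shrinking the coefficients they select, which is their main advantage over $\ell^1$-penalization (cf. [8, 17]). Throughout this paper $A:X\to Y$ is a compact linear operator with trivial nullspace between real Hilbert spaces, and $\{\phi_j\}_{j\in\mathbb N}$ is an orthonormal basis of $X$. We write $b_j=A\phi_j$ and $Bc=\sum_j c_jb_j$. For data $y\in Y$ and positive weights $w_j$, the sparse inverse scale space method is

$$w_j\frac{ds_j}{dt}(t)=\langle b_j,\,y-Bc(t)\rangle,\qquad s_j(t)\in\operatorname{sign}(c_j(t)),\qquad s_j(0)=0, \tag{1.1}$$

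where $\operatorname{sign}(0)=[-1,1]$.

Suppose that the $\phi_j$ are singular vectors, $A\phi_j=\sigma_j\psi_j$, and let $y_j=\langle y,\psi_j\rangle$. Then $c_j$ jumps from $0$ to $y_j/\sigma_j$ at time $w_j/(\sigma_j|y_j|)$ (cf. [5, 21]). For fixed weights, the reconstruction at a given time is therefore discontinuous in $y$. Burger [5, Corollary 4.2] observed that the choice

$$w_j=|y_j|/\sigma_j^m \tag{1.2}$$

turns (1.1) into the truncated singular value decomposition. In this basis the weights can thus remove the discontinuity altogether. This suggests our question: *in which bases can data-dependent weights make the method stable, and which stable methods do they produce?*

We assume nothing about how the weights depend on the data. As with (1.2), which is positive only if all $y_j\ne0$, they need only be defined off a countable union of hyperplanes. Stability means that the fitted data $Bc(t)$ extend continuously to all $y$. Section 2 fixes these notions, and the remaining sections give the answer.

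- In Section 3 we show that the stable methods obtainable at one stopping time are exactly the sign-constrained least-squares methods on finitely many coefficients. The necessity part holds for every algorithm that returns a least-squares fit on a finite support.
- In Section 4 we prove the main result, a converse to Burger's observation. A convergent method that is stable at all large times exists if and only if all but finitely many $\phi_j$ are singular vectors. Stability at all times even forces the form (1.2), with $\sigma_j^{-m}$ replaced by a constant depending on $j$ and the sign of $y_j$.
- In Section 5 we classify the stable convergent methods under a nonnegativity constraint. Here bases without any singular vector do occur.
- In Section 6 we show that, in any basis, the flow can follow the linear least-squares projection method for most data and most times.

Later work on truncation formulas has treated a fixed regularization functional. Conditions under which the flow decomposes data into generalized singular vectors are given in [6, 18], and explicit thresholding formulas for operator-adapted frames in [12]. Data-dependent weights are common in the variational method [9, 22], and reweighting is known to link $\ell^1$-penalties with quadratic ones [13]. The instability of subset selection is also well known. It is discussed in [4, 11], and [20] proves that sparsity in the sense of discarding duplicated features excludes uniform algorithmic stability. We are not aware of an earlier classification of the continuous selection rules, or of a converse to (1.2).

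## 2. Flows and Weight Rules

For a finite set $S\subset\mathbb N$ let $V_S=\operatorname{span}\{b_j: j\in S\}$, and let $P_S$ be the orthogonal projection onto $V_S$. The *least-squares fit* $L_Sy$ is the coefficient vector supported in $S$ with $BL_Sy=P_Sy$. It is unique because the $b_j$ are linearly independent. For $j\notin S$ we have

$$(L_{S\cup\{j\}}y)_j=\frac{\langle b_j,(I-P_S)y\rangle}{\|(I-P_S)b_j\|^2}. \tag{2.1}$$

We call $y$ *generic* if all the numbers (2.1) are nonzero, so that $L_Sy$ always has support exactly $S$. The remaining data lie in countably many closed hyperplanes, which we call exceptional. By Baire's theorem generic data are dense. A line through a generic point contains only countably many nongeneric points.

We use (1.1) in integrated form and admit weights $w_j\in(0,\infty]$. A *flow* is a right-continuous step function $t\mapsto c(t)$ on $[0,\infty)$, with finitely supported values and finitely many jumps on bounded intervals, such that

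$$r(t)=y-Bc(t),\qquad q(t)=\int_0^t r(t')\,dt'$$

satisfy

$$|\langle b_j,q(t)\rangle|\le w_j,\qquad \langle b_j,q(t)\rangle=w_j\operatorname{sign}(c_j(t))\quad\text{if }c_j(t)\ne0. \tag{2.2}$$

In particular $c(0)=0$, and $w_j=\infty$ forces $c_j\equiv0$. The vectors $\pm b_j$ are called *atoms*, and $\pm b_j$ is *active* at time $t$ if $\pm c_j(t)>0$.

**Lemma 2.1.** *Every flow has the following properties.*

*(a) $c(t)=L_Sy$, where $S$ is the support of $c(t)$.*

*(b) $\|Bc(t)\|$ is nondecreasing.*

*(c) If an atom $a$ is active at $t>0$, then $\langle a,r(t-)\rangle\ge0$, and $-a$ is not active immediately before $t$.*

*Proof.* For $j\in S$ the function $\langle b_j,q\rangle$ is constant on a right neighbourhood of $t$. Hence $\langle b_j,r(t)\rangle=0$, which is (a).

Let $u=Bc(t-)$. By (2.2) and continuity, $\langle u,q\rangle$ attains its maximum $\sum_jw_j|c_j(t-)|$ at $t$. Thus $\langle u,r(t)\rangle\le0$, and $\|u\|^2=\langle u,y\rangle\le\langle u,Bc(t)\rangle$. This gives (b).

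In (c), the continuous function $\langle a,q\rangle$ has a positive maximum at $t$. So its left derivative is nonnegative, and it is positive immediately before $t$. $\square$

Flows are unique on every interval $[0,T)$, by the argument of [5, Theorem 2.1]. Indeed, for two flows (2.2) yields

$$\frac{d}{dt}\frac12\|q-\tilde q\|^2=-\langle B(c-\tilde c),q-\tilde q\rangle\le0.$$

For existence we quote [8, Theorems 1 and 2]: with finitely many columns and unit weights, (1.1) has a solution that is a right-continuous step function with finitely many jumps. After rescaling the columns, this gives a flow whenever only finitely many weights are finite.

Since $\|q(t)\|\le t\|y\|$, a weight larger than $T\|b_j\|\|y\|$ acts on $[0,T]$ like an infinite one. Infinite weights are therefore only a convenience on bounded time intervals. Since $\|b_j\|\to0$, it also follows that a flow exists for all weights bounded away from zero.

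A *weight rule* assigns to each generic $y$ weights $w(y)$ for which a flow exists. We write $R_ty=c(t)$ for this flow. The rule is *stable at time $t$* if $y\mapsto BR_ty$ has a continuous extension to $Y$. This holds in particular if $R_t$ extends to a continuous map from $Y$ to $\ell^2(\mathbb N)$.

## 3. Stability at a Single Stopping Time

For a finite set $E$ of atoms let $\Pi_E$ be the metric projection onto $\operatorname{cone}(E)$, the set of nonnegative combinations of elements of $E$. This is least squares with each coefficient restricted to one of the sets $\{0\}$, $[0,\infty)$, $(-\infty,0]$, $\mathbb R$. Recall that $u$ is the projection of $y$ onto a closed convex cone $C$ exactly if

$$u\in C,\qquad\langle u,y-u\rangle=0,\qquad\langle v,y-u\rangle\le0\quad\text{for all }v\in C. \tag{3.1}$$

We call $F:Y\to Y$ a *selection* if for each generic $y$ there is a finite set $S(y)$ with $F(y)=P_{S(y)}y$. This set is then unique. Every $\Pi_E$ is a continuous selection, and we shall see that there are no others.

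**Lemma 3.1.** *Let $F$ be a continuous selection, $y$ generic and $z\in Y$. Then $\varphi(\lambda)=F(y+\lambda z)$ is Lipschitz continuous, and $\varphi'(\lambda)=P_{S(y+\lambda z)}z$ for almost every $\lambda$.*

*Proof.* Let $I_S$ be the set of $\lambda$ for which $y+\lambda z$ is generic and $\varphi(\lambda)=P_S(y+\lambda z)$. These are countably many disjoint Borel sets, and they cover $\mathbb R$ up to a countable set.

For a unit vector $e$, the function $f=\langle e,\varphi\rangle$ agrees on $I_S$ with an affine function whose slope has modulus at most $\|z\|$. Hence the image $f([\alpha,\beta])$ has measure at most

$$\sum_S\|z\|\,|I_S\cap[\alpha,\beta]|=\|z\|(\beta-\alpha).$$

By continuity this image contains the interval between $f(\alpha)$ and $f(\beta)$. So $\varphi$ is Lipschitz, and therefore differentiable almost everywhere. At a point of differentiability that is a non-isolated point of $I_S$, the derivative is $P_Sz$. Each $I_S$ has only countably many isolated points. $\square$

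**Theorem 3.2.** *Every continuous selection equals $\Pi_E$ for a finite set $E$ of atoms.*

The first step of the proof uses a convex potential, as in the work of Moreau [16] on proximal maps and of Asplund [1] on Chebyshev sets.

*Proof.* We first show that $F$ is the projection onto a cone. The identity $\langle F(y),y\rangle=\|F(y)\|^2$ holds for generic $y$, hence for all $y$. With the notation of Lemma 3.1 we have, almost everywhere,

$$\frac{d}{d\lambda}\frac12\|\varphi\|^2=\langle\varphi,z\rangle,\qquad \frac{d}{d\lambda}\langle\varphi,z\rangle=\|\varphi'\|^2\ge0.$$

Integration over $[0,1]$ with $z=x-y$ gives

$$\tfrac12\|F(x)\|^2\ge\tfrac12\|F(y)\|^2+\langle F(y),x-y\rangle, \tag{3.2}$$

$$\|F(x)-F(y)\|^2\le\langle F(x)-F(y),x-y\rangle. \tag{3.3}$$

By continuity both inequalities hold for all $x,y\in Y$.

Taking $x=v=F(y)$ in (3.2) gives $\|F(v)\|\ge\|v\|$. Since $\|v-F(v)\|^2=\|v\|^2-\|F(v)\|^2$, every $v$ in the range of $F$ is a fixed point. For such $v$ and arbitrary $y$, inequality (3.3) with $x=v$ becomes

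$$\langle v,y-F(y)\rangle=\langle v-F(y),y-F(y)\rangle\le0.$$

By (3.1), $F$ is the projection onto the closed convex cone $C$ generated by its range.

Next we show that $C$ is finite-dimensional. Let $W$ be its closed span and $Q$ the orthogonal projection onto $W$. On the closed convex set $M=C+W^\perp$ we have $F=Q$. Hence $M$ is covered by countably many closed subspaces, namely the exceptional hyperplanes and the spaces $Q^{-1}(V_S)$. By Baire's theorem one of them contains a nonempty relatively open subset of $M$, and by convexity it contains $M$. It cannot be an exceptional hyperplane, since $M$ has dense span. Thus $C\subset V_\Lambda$ for some finite $\Lambda$.

Finally let $E$ be the finite set of atoms contained in $C$. Let $y$ be generic, and let $a=\pm b_j$ have a positive coefficient in $F(y)$. Denote by $\kappa(\lambda)$ the coefficient of $a$ in $F(y+\lambda a)\in V_\Lambda$. By Lemma 3.1, $\kappa$ is Lipschitz. Its derivative is almost everywhere $1$ or $0$, according to whether $j$ belongs to $S(y+\lambda a)$ or not.

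Hence $\kappa(\lambda)\ge\kappa(0)>0$ for $\lambda\ge0$, so that $j\in S(y+\lambda a)$ for almost all $\lambda\ge0$. Lemma 3.1 now gives $F(y+\lambda a)=F(y)+\lambda a$. Dividing by $\lambda\to\infty$ we obtain $a\in C$. Thus $F(y)\in\operatorname{cone}(E)$ for generic $y$, and by continuity for all $y$. Consequently $C=\operatorname{cone}(E)$. $\square$

Theorem 3.2 applies to best subset selection, orthogonal matching pursuit and refitted $\ell^1$-minimization, with any data-dependent choice of their parameters. For example, a continuous selection with at most $k$ nonzero coefficients can only ever use $k$ fixed indices, since all indices of $E$ are used simultaneously on a nonempty open set of data. Sign constraints are known to produce sparsity without any penalty (cf. [19]). The theorem says that they are the only continuous way of choosing the support of a least-squares fit.

To realize these methods by (1.1) we use *backward elimination*. Starting from $S_n=S$ with $|S|=n$, it obtains $S_{k-1}$ from $S_k$ by deleting an index $j_k$ that increases the residual least.

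**Proposition 3.3.** *Let $y$ be generic, $S$ finite and $T>0$. There are weights, infinite outside $S$, whose flow takes exactly the values $L_{S_0}y,\dots,L_{S_n}y$ in this order and equals $L_Sy$ for $t\ge T$.*

*Proof.* No coefficient changes sign during backward elimination. This is due to Leamer [15], and can be seen as follows. The point $P_{S_{k-1}}y$ is a nearest point to $P_{S_k}y$ in the union of the coordinate hyperplanes of $V_{S_k}$. Hence the open segment between the two points meets none of these hyperplanes.

Let $a_k=\pm b_{j_k}$ be the atom that has a positive coefficient in $P_{S_k}y,\dots,P_{S_n}y$. Set $c(t)=L_{S_k}y$ on $[t_k,t_{k+1})$, where $t_0=0$, $t_{n+1}=\infty$, and $t_1<\dots<t_n$ are chosen successively as follows.

By (2.1), $h_k=\langle a_k,q\rangle$ has a fixed positive slope on $[t_{k-1},t_k]$, and it is constant after $t_k$. Choose $t_k$ so large that $h_k(t_k)>\max_{[0,t_{k-1}]}|h_k|$, and put $w_{j_k}=h_k(t_k)$. Then (2.2) holds. Multiplying all times and weights by a common factor gives $t_n\le T$. $\square$

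**Corollary 3.4.** *Let $T>0$. The maps $BR_T$ produced by weight rules that are stable at time $T$ are exactly the projections $\Pi_E$ with $E$ finite. The linear ones among them are the least-squares projections $P_S$.*

*Proof.* Necessity follows from Lemma 2.1(a) and Theorem 3.2. For sufficiency, apply Proposition 3.3 to the set $S=S(y)$ with $\Pi_Ey=P_Sy$. The map $\Pi_E$ is linear exactly if $E=-E$. $\square$

From now on, if a rule is stable at $t$, we let $R_t$ also denote its continuous extension to $Y$, which is the coefficient map of $\Pi_E$.

## 4. Stability along the Flow and the Singular Basis

The weights of Corollary 3.4 are tailored to one stopping time, whereas (1.2) works for all of them. We now require stability at every $t\ge T_0$, for some $T_0\ge0$.

**Lemma 4.1.** *Let a weight rule be stable at all $t\ge T_0$. Then there is a function $\tau$ from the atoms to $[T_0,\infty]$ such that, for $t\ge T_0$, the set $E(t)=\{a:\tau(a)\le t\}$ is finite and $BR_t=\Pi_{E(t)}$.*

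*Proof.* Corollary 3.4 provides finite sets $E(t)$ with $BR_t=\Pi_{E(t)}$. By linear independence, the only atoms in $\operatorname{cone}(E(t))$ are those of $E(t)$. By Lemma 2.1(b) and continuity, $\|\Pi_{E(t)}y\|$ is nondecreasing in $t$ for every $y$. Taking $y=a\in E(t)$ shows that $a\in E(t')$ for $t'>t$.

The finite sets $E(t)$ thus increase, and so they are constant on some interval $(t,t+\eta)$. Since flows are right-continuous, this constant value is $E(t)$. We may therefore let $\tau(a)$ be the first time at which $a\in E(t)$, and $\tau(a)=\infty$ if there is none. $\square$

We call such a rule *convergent* if $R_t(\pm b_j)\to\pm e_j$ as $t\to\infty$ for every $j$, where $e_j$ is the $j$-th unit sequence. This is weaker than the usual requirement $R_tB\hat c\to\hat c$ for all $\hat c\in\ell^2(\mathbb N)$ (cf. [10]). It implies $\tau(a)<\infty$ for every atom. Note also that $\phi_j$ is a singular vector of $A$ exactly if $b_j\perp b_i$ for all $i\ne j$.

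**Theorem 4.2.** *Let $T_0>0$. A convergent weight rule that is stable at all $t\ge T_0$ exists if and only if all but finitely many $\phi_j$ are singular vectors of $A$.*

*A convergent weight rule that is stable at all $t\ge0$ exists if and only if all $\phi_j$ are singular vectors. In this case the rules with these properties are exactly*

$$w_j(y)=\tau_j^{\pm}\sigma_j|y_j|\qquad\text{for }\pm y_j>0, \tag{4.1}$$

*with constants $\tau_j^\pm\in(0,\infty)$ that tend to infinity with $j$. They yield*

$$(R_ty)_j=\begin{cases}y_j/\sigma_j&\text{if }\pm y_j>0\text{ and }t\ge\tau_j^\pm,\\0&\text{else.}\end{cases} \tag{4.2}$$

*Proof.* Consider a convergent rule that is stable at all $t\ge T_0$, where $T_0\ge0$. Let $J(t)$ be the finite set of indices $j$ with both $b_j$ and $-b_j$ in $E(t)$. These sets increase to $\mathbb N$. We first claim that

$$b_i\perp V_{J(t)}\qquad\text{for all } t\ge T_0\text{ and }i\notin J(t). \tag{4.3}$$

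Write $J=J(t)$ and let $j\in J$. For $t'\ge t$ we have $\langle b_j,r(t')\rangle=0$ by (3.1). For generic data this implies $c_j(t')\neq0$, and by Lemma 2.1(c) the sign of $c_j$ cannot change after $t$. By continuity,

$$(R_ty)_j\,(R_{t'}y)_j\ge0\qquad\text{for all }y\in Y,\ t'\ge t. \tag{4.4}$$

Let $\Lambda$ be a finite set containing $i$ and all indices occurring in $E(t)$. Choose $t'\ge t$ with $\Lambda\subset J(t')$, so that $R_{t'}=L_\Lambda$ on $V_\Lambda$. Consider

$$O=\{y\in V_\Lambda:\ \langle a,(I-P_J)y\rangle<0\ \text{ for all }a\in E(t)\setminus V_J\}.$$

This set is open in $V_\Lambda$ and invariant under adding multiples of $b_j$. It is nonempty, because the atoms in $E(t)\setminus V_J$ together with the $b_k$, $k\in J$, are linearly independent. By (3.1) we have $R_t=L_J$ on $O$.

Applying (4.4) to $y+\lambda b_j$ with $y\in O$ gives

$$\big((L_Jy)_j+\lambda\big)\big((L_\Lambda y)_j+\lambda\big)\ge0\qquad\text{for all }\lambda\in\mathbb R.$$

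Hence $(L_Jy)_j=(L_\Lambda y)_j$ on $O$, and by linearity on $V_\Lambda$. For $y=b_i$ we obtain $(L_Jb_i)_j=0$. Since $j\in J$ was arbitrary, $P_Jb_i=0$, which is (4.3).

Now let $i\notin J(T_0)$. We show that $\phi_i$ is a singular vector. Put $t=\max\{\tau(b_i),\tau(-b_i)\}>T_0$, and choose $a^*=\pm b_i$ with $\tau(a^*)=t$. By (4.3), $b_i\perp b_j$ for $j\notin J(t)$, so it remains to treat $j\in J(t)\setminus\{i\}$. Fix $t^-\in[T_0,t)$ such that $E$ is constant on $[t^-,t)$.

Let $a$ be either of the atoms $\pm b_j$. For $\varepsilon>0$ the point $a^*+\varepsilon a$ lies in $\operatorname{cone}(E(t))$. By continuity of $R_t$, there are therefore generic data $y^n\to a^*$ for which $a$ is active at $t$. By Lemma 2.1(c),

$$\langle a,y^n-BR_{t^-}y^n\rangle\ge0,$$

and the coefficient of $a$ in $BR_{t^-}y^n$ is nonnegative. We pass to the limit and use both choices of $a$. With $u=BR_{t^-}a^*$ this gives

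$$\langle b_j,a^*-u\rangle=0,\qquad (R_{t^-}a^*)_j=0\qquad\text{for all } j\in J(t)\setminus\{i\}. \tag{4.5}$$

By (4.3), $\operatorname{cone}(E(t^-))$ is the sum of a cone in $V_{J(t)}$ and a cone orthogonal to $V_{J(t)}$. Since $a^*\in V_{J(t)}$, we have $u\in V_{J(t)}$. Thus (4.5) gives $u=\kappa a^*$, where $\kappa\le0$ because $a^*\notin E(t^-)$. From $\langle u,a^*\rangle=\|u\|^2$ we conclude $u=0$. The first identity in (4.5) now says $b_j\perp b_i$.

This proves necessity in both statements, since $J(T_0)$ is finite and $J(0)$ is empty. If $T_0=0$, then the $b_j$ are orthogonal and $BR_t=\Pi_{E(t)}$ is (4.2) with $\tau_j^\pm=\tau(\pm b_j)$. Evaluating (2.2) at the time when $c_j$ becomes nonzero gives (4.1). Conversely, (4.2) satisfies (2.2) with the weights (4.1), and it is stable and convergent.

Finally, suppose that the set $J$ of indices of nonsingular basis elements is finite, and let $T_0>0$. Then (2.2) decouples into the block $J$ and the individual remaining indices. On $J$ use Proposition 3.3 with $S=J$ and $T=T_0$. Outside $J$ use (4.1) with $\tau_j^\pm=j$. The resulting $R_t$ is linear and bounded for $t\ge T_0$, and the rule is convergent. $\square$

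The weights (1.2) are the case $\tau_j^\pm=\sigma_j^{-(m+1)}$ with $m>-1$. In general, if $R_t(-y)=-R_ty$ for all $t$ in (4.2), then $\tau_j^+=\tau_j^-$. The method is then the truncated singular value decomposition for some ordering of the singular vectors. So convergence, together with continuity and oddness at all times, already implies linearity.

One might hope to escape Theorem 4.2 by measuring stability only in the mean over time. For Lipschitz stability in the mean square, this does not help.

**Proposition 4.3.** *Suppose that $y\mapsto(BR_ty)_t$ is Lipschitz continuous from the generic data into $L^2(T_0,T;Y)$. Then the rule is stable at every $t\in[T_0,T)$.*

*Proof.* Let $y$ and $y+z$ be generic. The curve $\lambda\mapsto (BR_t(y+\lambda z))_t$ extends to a Lipschitz curve from $[0,1]$ into $L^2(T_0,T;Y)$. Let $g\in L^2((0,1)\times(T_0,T);Y)$ be its derivative, and set

$$u(\lambda,t)=BR_ty+\int_0^\lambda g(\lambda',t)\,d\lambda'.$$

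Whenever $y+\lambda z$ is generic, $u(\lambda,t)=BR_t(y+\lambda z)$ for almost every $t$. By Fubini's theorem, for almost every $t$ the absolutely continuous function $u(\cdot,t)$ takes at almost every $\lambda$ one of the values $P_S(y+\lambda z)$. As in Lemma 3.1, its derivative is then almost everywhere of the form $P_Sz$.

Hence $\|BR_t(y+z)-BR_ty\|\le\|z\|$ for almost every $t$, and by right-continuity for all $t\in[T_0,T)$. So $BR_t$ is nonexpansive on a dense set and extends continuously. $\square$

## 5. Nonnegative Sparse Reconstructions

The proof of Theorem 4.2 uses both signs of every coefficient. We now consider the *nonnegative flow*, in which (2.2) is replaced by

$$c_j(t)\ge0,\qquad\langle b_j,q(t)\rangle\le w_j,\qquad \langle b_j,q(t)\rangle=w_j\quad\text{if }c_j(t)>0. \tag{5.1}$$

This flow also arises as a limit of the training dynamics of diagonal linear networks (cf. [2, 3]). Weight rules and stability are defined as before, and convergence now means $R_tb_j\to e_j$ for all $j$.

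The proofs of Lemma 2.1 and Lemma 4.1 apply without change, with $E(t)$ containing only atoms $+b_j$. Hence a convergent rule that is stable at all $t\ge0$ must produce a *truncated nonnegative least-squares method*,

$$R_ty=\operatorname{argmin}\{\|Bc-y\| :\ c\ge0,\ c_j=0\text{ if }\tau_j>t\}. \tag{5.2}$$

Here $(\tau_j)$ is a *schedule*, that is, a sequence in $(0,\infty)$ tending to infinity. It remains to determine which schedules occur.

**Theorem 5.1.** *The method (5.2) is the nonnegative flow of some weight rule if and only if*

$$\langle b_j,(I-P_S)b_k\rangle\ge0\qquad\text{for all }j\ne k\text{ and all }S\subset\{i:\tau_i<\max(\tau_j,\tau_k)\}. \tag{5.3}$$

*Proof.* For a given time $t$, let $\Pi^-$ be the projection onto $\operatorname{cone}\{b_i:\tau_i<t\}$.

Assume (5.3), let $y$ be generic, and define $c(t)$ by (5.2). We show that every $\langle b_j,r(t)\rangle$ is nonincreasing in $t$. At a time $t$ of the schedule put $z=\sum_{\tau_k=t}c_k(t)b_k$. Minimizing over the earlier coefficients only, we see that

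$$r(t-)=(I-\Pi^-)(y),\qquad r(t)=(I-\Pi^-)(y-z).$$

By Lemma 3.1, for almost every $\lambda$ there is a set $S\subset\{i:\tau_i<t\}$ with

$$\frac{d}{d\lambda}\langle b_j,(I-\Pi^-)(y-\lambda z)\rangle=-\sum_{\tau_k=t}c_k(t)\langle b_j,(I-P_S)b_k\rangle\le0.$$

Here we used (5.3) for $k\neq j$, and positive semidefiniteness of $I-P_S$ for $k=j$. Hence $\langle b_j,r(t)\rangle\le\langle b_j,r(t-)\rangle$, and $\langle b_j,q\rangle$ is concave.

Whenever $c_j(t)>0$, the right derivative of $\langle b_j,q\rangle$ vanishes at $t$, so this function is maximal there. Its initial slope $\langle b_j,y\rangle$ is then nonnegative, and nonzero because $y$ is generic. The maximum is therefore positive, and we take it as $w_j$. If $c_j\equiv0$ we take $w_j=\infty$. These weights satisfy (5.1).

Conversely, let (5.2) be the flow of a weight rule, and suppose that (5.3) fails for $j,k,S$. By symmetry we may assume $\tau_j\le\tau_k=:t$, and necessarily $j,k\notin S$. Choose $v\in Y$ with $\langle b_i,v\rangle=0$ for $i\in S\cup\{j,k\}$ and $\langle b_i,v\rangle=-1$ for all other $i$ with $\tau_i\le t$. For $M>0$ put

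$$y=b_k+M\sum_{i\in S}b_i+Mv.$$

By (3.1), the data $y+\varepsilon b_j$ have residual $Mv$ at time $t$, and their $j$-th coefficient is $\varepsilon>0$. So $y$ is a limit of generic data for which $b_j$ is active at $t$. Lemma 2.1(c) gives

$$\langle b_j,y-\Pi^-y\rangle\ge0. \tag{5.4}$$

For large $M$, the fit $L_Sy$ is positive on $S$. Its residual $(I-P_S)b_k+Mv$ then has negative inner product with $b_j$, and with every $b_i$ such that $i\notin S$ and $\tau_i<t$. By (3.1) we have $\Pi^-y=P_Sy$, which contradicts (5.4). $\square$

Recall that a positive definite matrix is an *inverse M-matrix* if its inverse has nonpositive off-diagonal entries.

**Corollary 5.2.** *The method (5.2) arises from a weight rule for every schedule if and only if $G_U=(\langle b_j,b_k\rangle)_{j,k\in U}$ is an inverse M-matrix for every finite $U\subset\mathbb N$.*

*Proof.* Condition (5.3) holds for every schedule exactly if $\langle b_j,(I-P_S)b_k\rangle\ge0$ for all finite $S$ and all distinct $j,k\notin S$. The rest is the classical relation between partial covariances and inverse covariances (cf. [14]). For $U=S\cup\{j,k\}$, the $\{j,k\}$-block of $G_U^{-1}$ is the inverse of the Gram matrix of $(I-P_S)b_j$ and $(I-P_S)b_k$. Thus $(G_U^{-1})_{jk}$ and $\langle b_j,(I-P_S)b_k\rangle$ have opposite signs. $\square$

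This condition differs from the one in [2], where the Gram matrix itself has nonpositive off-diagonal entries and the weights are fixed.

As an example, consider the reconstruction of the jumps of a decreasing function. Let $Y=L^2(0,1)$ and $b_j=d_j\mathbf 1_{[0,x_j]}$, with distinct points $x_j\in(0,1)$ and a positive sequence $(d_j)\in\ell^2(\mathbb N)$. The operator is Hilbert–Schmidt. It is injective because $Bc$ has a jump of size $-c_jd_j$ at $x_j$.

We have $\langle b_j,b_k\rangle=d_jd_k\min(x_j,x_k)>0$, so no basis element is a singular vector. By Theorem 4.2, no convergent rule for (1.1) is stable at all large times. On the other hand, if $U$ is ordered by the points $x_j$, then $G_U^{-1}$ is tridiagonal with negative entries next to the diagonal. So the nonnegative flow can be made stable and convergent, with any prescribed schedule.

## 6. Exact vs. Approximate Equivalence to Linear Methods

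We return to (1.1). In a general basis, the natural counterpart of the truncated singular value decomposition is the least-squares projection method $L_n=L_{\{1,\dots,n\}}$ (cf. [10]). By Theorem 4.2, the flow cannot reproduce it with data-independent switching times unless the basis is singular. The next result shows that small exceptional sets of data and times remove this obstruction.

**Theorem 6.1.** *Let $0<\varepsilon<1$ and $\varepsilon_n=2^{-n}\varepsilon$. Let $\mu$ be a Borel probability measure on $Y$ concentrated on generic data, for example a Gaussian measure with injective covariance. Then there are times $0<t_1<t_2<\dots$ tending to infinity, a Borel set $\Omega$ with $\mu(\Omega)\ge1-\varepsilon$, and a weight rule with finite weights, such that for all $y\in\Omega$*

$$R_ty=0\quad\text{for }t<t_1,\qquad R_ty=L_ny\quad\text{for }(1+\varepsilon_n)t_n\le t<t_{n+1},\quad n\ge1.$$

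*The remaining times have total measure at most $\varepsilon$ with respect to $dt/t$.*

*Proof.* Write $P_n=BL_n$, with $L_0=0$. Choose constants $M_n\ge1$ such that the inequalities

$$\|y\|\le M_n,\qquad\|L_ny\|_{\ell^1}\le M_n,\qquad|\langle b_n,y-P_{n-1}y\rangle|\ge M_n^{-1},$$

$$\|P_ny-P_Sy\|\ge M_n^{-1}\qquad\text{for all }S\subsetneq\{1,\dots,n\}$$

hold simultaneously with probability at least $1-\varepsilon_n$. This is possible because almost all data are generic. Let $\Omega$ be the set of generic data satisfying them for every $n$. Outside $\Omega$ we use unit weights. Put

$$t_0=0,\qquad t_1=1,\qquad t_n=\varepsilon_n^{-1}\big(3+4\|A\|M_n^4\big)\,t_{n-1}\quad(n\ge2).$$

Fix $y\in\Omega$. We choose weights $w_n\le\|A\|\|y\|t_n$ inductively. Let $c^n$ be the flow with weights $w_1,\dots,w_n$ and all others infinite, and let $q^n$ be its integrated residual. We shall arrange that

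$$c^n=c^{n-1}\ \text{ on }[0,t_n),\qquad c^n(t)=L_ny\ \text{ for }t\ge(1+\varepsilon_n)t_n. \tag{6.1}$$

The induction starts from $c^0\equiv0$.

Choose $a=\pm b_n$ with $\langle a,y-P_{n-1}y\rangle>0$, and let $h=\langle a,q^{n-1}\rangle$. On $[0,2t_{n-1}]$ we have $|h|\le2\|A\|M_nt_{n-1}$. Afterwards $c^{n-1}=L_{n-1}y$, so $h$ increases with slope at least $M_n^{-1}$. By the choice of $t_n$, the weight $w_n:=h(t_n)$ exceeds $|h(t)|$ for all $t<t_n$. It also satisfies $w_n\le\|A\|\|y\|t_n$. Uniqueness of flows gives the first part of (6.1).

For the second part, put $\ell=L_ny$ and consider the Bregman distance

$$D(t)=\sum_{j\le n}\big(w_j|\ell_j|-\ell_j\langle b_j,q^n(t)\rangle\big)\ge0.$$

By (2.1), the coefficient of $a$ in $B\ell$ is positive. So the $n$-th term vanishes at $t_n$, and

$$D(t_n)\le2\sum_{j<n}w_j|\ell_j|\le2\|A\|M_n^2\,t_{n-1}.$$

If $c^n(t)=L_Sy\ne\ell$, then the right derivative of $D$ is

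$$-\langle P_ny,y-P_Sy\rangle=-\|P_ny-P_Sy\|^2\le-M_n^{-2}.$$

Hence $c^n$ reaches $\ell$ no later than $t_n+2\|A\|M_n^4t_{n-1}\le(1+\varepsilon_n)t_n$. By Lemma 2.1(b) it stays there, which proves (6.1).

By (6.1), setting $c=c^n$ on $[0,t_{n+1})$ defines a single step function. It satisfies (2.2) for every $j$, because on any bounded interval it coincides with $c^n$ for all large $n$. This is the required flow. Finally, $\sum_n\log(1+\varepsilon_n)\le\varepsilon$. $\square$

The weights in this construction are computed from the least-squares fits themselves, and the times $t_n$ grow very fast. Like (1.2), Theorem 6.1 describes what the flow can represent and does not provide a faster algorithm. Together with Theorem 4.2 it identifies the role of the singular basis. The weighted flow can imitate a linear truncation method in any basis, but it can be a convergent method with continuous dependence on the data at every stopping time only in a singular one.
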